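\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}

\title{Reaching nondegenerate critical points through underdamped second order proximal-gradient dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We ask which critical points are reached by the second order proximal-gradient system attached to the sum of a nonsmooth convex function and a smooth function. For tame data and almost all initial conditions, we show that weak damping alone rules out large classes of degenerate limits. If the damping is smaller than $2$ and the \L{}ojasiewicz exponent of the objective is smaller than $1/2$, then the critical set has a linear tangent cone at the limit. In the convex case the limit thus lies in the relative interior of the solution set, whatever its dimension. For problems of LASSO type, the limit is strictly complementary whenever some solution is, provided the damping lies below an explicit bound. The bounds on the damping and on the exponent are optimal. The positive results carry over to the associated inertial algorithm.

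\section{Introduction}

Consider a proper, convex and lower semicontinuous function $f:\R^n\to\R\cup\{+\infty\}$ and a smooth, possibly nonconvex, function $g:\R^n\to\R$ whose gradient has Lipschitz constant $\beta\ge0$. To the optimization problem
\begin{equation}\label{pb}
\inf_{x\in\R^n}F(x),\qquad F:=f+g,
\end{equation}
Bo\c{t}, Csetnek and L\'aszl\'o \cite{BCL} attached the dynamical system
\begin{equation}\label{ds}
\left\{\begin{array}{l}
\ddot x(t)+\gamma\dot x(t)+x(t)=T(x(t))\\
x(0)=u_0,\ \dot x(0)=v_0,
\end{array}\right.
\qquad T(x):=\prox_{\lambda f}\big(x-\lambda\nabla g(x)\big),
\end{equation}
where $\gamma,\lambda>0$ and $\prox_{\lambda f}(x)$ is the minimizer of $\lambda f+\frac12\|\cdot-x\|^2$.

For convex constrained problems this system goes back to Antipin \cite{Ant} and to Attouch and Alvarez \cite{AA}. Its extension to monotone inclusions was studied in \cite{BC}. For nonconvex $g$, it is proved in \cite{BCL} that bounded trajectories converge to critical points of $F$, under a Kurdyka--\L{}ojasiewicz assumption and a set of conditions $(\rho)$ on $\gamma$ and $\lambda$.

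These results do not say which critical point $\ox$ is reached. In particular, they do not say whether it satisfies the nondegeneracy, or strict complementarity, condition
\begin{equation}\label{sc}
0\in\ri\partial F(\ox).
\end{equation}
This condition is imposed at the unknown limit in the theory of active set identification \cite{LFP}. In the form of an active manifold, it also underlies the saddle avoidance theorems of Davis and Drusvyatskiy \cite{DD} and their stochastic counterparts \cite{BHS,DDJ}. For semi-algebraic problems it holds after almost every linear perturbation of the objective \cite{DIL}. For a \emph{fixed} problem, however, a random starting point does not enforce it in first order methods. A projection maps an open set onto each vertex of a polytope, and Nouiehed, Lee and Razaviyayn \cite{NLR} exhibited a degenerate saddle point that attracts the projected gradient method with positive probability. The known remedies change the method. Interior-point algorithms select strictly complementary solutions of linear programs \cite{GY}, and the recent preprint \cite{Sparse} replaces strict complementarity by randomization in a method for sparse optimization.

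A one-dimensional example suggests that \eqref{ds} may need no remedy. Let $f$ be the indicator function of $[0,+\infty)$ and $g=0$. If $\gamma<2$, a trajectory cannot remain in the negative half-line. It crosses the origin with positive speed and then converges to an interior point. This recalls the overshoot in the reflection method of Motzkin and Schoenberg \cite{MS}. In higher dimensions the solution set may have empty interior, and the trajectory may bounce infinitely often. We will see that a boundary point can then attract an open set of trajectories, however small the damping.

The purpose of this paper is to give conditions that exclude this behaviour. The central result is Theorem \ref{main}, a criterion under which almost no trajectory converges to a point where $T$ fails to be differentiable. We derive three consequences. Theorem \ref{thA} shows that, for $\gamma<2$ and \L{}ojasiewicz exponents below $1/2$, the critical set almost surely has a linear tangent cone at the limit. Theorem \ref{thB} shows, for a class of convex problems containing the LASSO and semidefinite feasibility problems, that a strictly complementary solution is almost surely reached if one exists and $\gamma$ is below an explicit bound. Theorem \ref{thC} shows that in concave quadratic programming the limit is almost surely a local minimizer when $\gamma<2$. Section \ref{sec-opt} proves that the thresholds are optimal. We know of no earlier result that derives \eqref{sc} for a deterministic proximal-gradient dynamics from the genericity of the initial data alone.

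Stable manifold theorems are not available at the points in question. We show instead that a trajectory converging to such a point must do so slightly faster than Liouville's formula allows for a set of positive measure. The extra speed comes from a positivity argument for Laplace transforms.

The same method applies to the relaxed inertial algorithm
\begin{equation}\label{alg}
x_{k+1}=(1-\tau)x_k+\tau T(x_k)+\alpha(x_k-x_{k-1})\qquad\forall k\ge0,
\end{equation}
which for $\tau=\alpha=1/(1+\gamma)$ is the discretization of \eqref{ds} given in \cite{BCL}. It is treated in Theorem \ref{thD}.

\section{Preliminaries}

Throughout the paper we assume, in addition, that
\begin{quote}
$f$ is semi-algebraic, $g$ is of class $C^3$ and either semi-algebraic or real analytic, and $\lambda\beta<1$.
\end{quote}
We follow the terminology of \cite{RW}. Thus $\partial F=\partial f+\nabla g$, and $\crit F=\{x:0\in\partial F(x)\}$ is the set of fixed points of $T$. We write $\iota_C$, $\ri C$ and $\mathcal T_C(x)$ for the indicator function, the relative interior and the tangent cone of a set $C$. The letter $c$ denotes positive constants that may change from line to line. Since $T$ is Lipschitz continuous, \eqref{ds} defines a flow $\Psi_t(u_0,v_0)=(x(t),\dot x(t))$ on $\R^{2n}$.

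\begin{definition}
A set $Z\subseteq\crit F$ is \emph{avoided} if the pairs $(u_0,v_0)$ whose trajectory converges to a point of $Z$ form a Lebesgue null set in $\R^{2n}$.
\end{definition}

\begin{remark}\label{rem-rho}
We never use the conditions $(\rho)$, but they are compatible with our assumptions. They imply $\lambda\beta<1$, they hold for every $\gamma$ when $\lambda$ is small, and for small $\gamma$ they hold whenever $\lambda\beta\le\gamma/25$ \cite[Corollary 11]{BCL}. The Kurdyka--\L{}ojasiewicz assumption of \cite{BCL} is automatic here \cite{BDLS}. Hence, if $(\rho)$ holds and $F$ is coercive, all trajectories converge \cite[Theorem 16 and Remark 19]{BCL}. In that case $Z$ is avoided exactly when almost every trajectory converges to a point of $\crit F\setminus Z$.
\end{remark}

Put $h=\frac12\|\cdot\|^2-\lambda g$ and
$$Q(x)=\nabla^2h(x),\qquad D(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x},\qquad r(x)=x-T(x).$$
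The matrices $Q(x)$ are positive definite, and $\frac{1-\lambda\beta}2\|y-x\|^2\le D(y,x)\le\|y-x\|^2$. The function
\begin{equation}\label{model}
y\mapsto\lambda F(y)+D(y,x)=\lambda\big(f(y)+g(x)+\ip{\nabla g(x)}{y-x}\big)+\tfrac12\|y-x\|^2
\end{equation}
attains its minimum at $T(x)$. The minimal value $\Phi(x)$ is, up to the factor $\lambda$, the forward-backward envelope of Patrinos and Bemporad \cite{PB}. One has $\Phi\le\lambda F$, with equality on $\crit F$, and
\begin{equation}\label{fbe}
\begin{gathered}
\Phi(x)=\lambda F(T(x))+D(T(x),x),\qquad\nabla\Phi(x)=Q(x)r(x),\\
\nabla h(x)-\nabla h(T(x))\in\lambda\partial F(T(x)).
\end{gathered}
\end{equation}

As in \cite{BCL}, we say that $F$ has \emph{\L{}ojasiewicz exponent} $\theta\in(0,1)$ at $\ox\in\crit F$ if $|F(y)-F(\ox)|^\theta\le c\dist(0,\partial F(y))$ for all $y\in\dom\partial F$ near $\ox$. For $\theta\le1/2$ this implies the one-sided inequality
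\begin{equation}\label{L}
F(y)-F(\ox)\le c\dist(0,\partial F(y))^2\quad\text{for $(y,F(y))$ near $(\ox,F(\ox))$.}
\end{equation}
By \eqref{fbe}, $F(T(x))\to F(\ox)$ as $x\to\ox$, so \eqref{L} in turn implies
\begin{equation}\label{PL}
\Phi(x)-\Phi(\ox)\le c\|r(x)\|^2\quad\text{for $x$ near $\ox$.}
\end{equation}

\emph{Definable} will mean globally subanalytic. The restrictions of $F$, $T$ and $\Phi$ to balls are definable. We use freely curve selection, definable choice, cell decomposition and Puiseux expansions \cite{DM}. We also need the existence of $(w_f)$-stratifications, due to Kurdyka and Parusi\'nski \cite{KP}; see also \cite[Proposition 1.4 and Theorems 2.5, 2.7]{Loi}.

\begin{lemma}\label{wf}
Let $\varphi$ be a continuous definable function on an open ball $U$, and let finitely many definable subsets of $U$ be given. There is a finite partition of $U$ into connected definable $C^2$ submanifolds (strata) with the following properties. Each given set is a union of strata, and $\varphi$ is $C^2$ and of constant rank on each stratum. Setting $V_x=\ker d(\varphi|_\Sigma)(x)$ for $x$ in the stratum $\Sigma$, one has for all $\ox\in U$ and $\xi\in V_{\ox}$
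$$\dist(\xi,V_x)=O(\|x-\ox\|)\quad\text{as }x\to\ox.$$
\end{lemma}

We close the section with two elementary facts. Here $\vol$ is Lebesgue outer measure.

\begin{lemma}\label{liou}
For all $N\subseteq\R^{2n}$ and $t\ge0$ one has $\vol\Psi_t(N)=e^{-n\gamma t}\vol N$.
\end{lemma}

\begin{proof}
If $T$ is smooth, the vector field $(u,v)\mapsto(v,T(u)-u-\gamma v)$ has divergence $-n\gamma$. Hence $\int\varphi\circ\Psi_t=e^{n\gamma t}\int\varphi$ for every continuous $\varphi$ with compact support. In general, the mollifications of $T$ are equi-Lipschitz and converge uniformly. By Gronwall's inequality their time $t$ maps converge uniformly to $\Psi_t$, and the identity passes to the limit.
\end{proof}

\begin{lemma}\label{scalar}
Let $0<\sigma<\gamma$ and let $u$ be a real function with $(u(t),\dot u(t))\to(0,0)$ and
$$\ddot u+\gamma\dot u+\omega u=\phi,\qquad\int_0^\infty e^{\sigma t}|\phi(t)|\,dt<+\infty.$$
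If $\omega\le0$, or if $\omega>\gamma^2/4$ and $\sigma\le\gamma/2$, then $|u(t)|+|\dot u(t)|=O(e^{-\sigma t})$.
\end{lemma}

\begin{proof}
The roots $z_1,z_2$ of $z^2+\gamma z+\omega$ are distinct, and each is either nonnegative or has real part at most $-\sigma$. The function $w=\dot u-z_2u$ solves $\dot w=z_1w+\phi$. Integrating from $+\infty$ if $z_1\ge0$, and from $0$ otherwise, we get $w(t)=O(e^{-\sigma t})$. The same holds for $\dot u-z_1u$.
\end{proof}

\section{The proximal-gradient operator near a critical point}

Fix $\ox\in\crit F$ and write $Q=Q(\ox)$, $\ip uw_Q=\ip{Qu}w$ and $\|u\|_Q^2=\ip uu_Q$. The \emph{second subderivative} of $F$ at $\ox$ is
$$d^2F(\ox)(w)=\liminf_{t\downarrow0,\ w'\to w}\Delta_t(w'),\qquad\Delta_t(w)=\frac{F(\ox+tw)-F(\ox)}{t^2/2}.$$
The next lemma collects facts that are essentially known; compare \cite{BDL} and \cite[Chapter 13]{RW}.

\begin{lemma}\label{exp}
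The following statements hold.
\begin{itemize}
\item[(a)] The limit $T'(d)=\lim_{t\downarrow0}(T(\ox+td)-\ox)/t$ exists for every $d$, and there is $\delta\in(0,1)$ such that $T(\ox+d)=\ox+T'(d)+O(\|d\|^{1+\delta})$ as $d\to0$.
\item[(b)] The function $\psi=\lambda d^2F(\ox)+\|\cdot\|_Q^2$ is proper, lower semicontinuous and strongly convex, and $T'(d)$ is the minimizer of $\psi-2\ip d\cdot_Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The quotient is bounded and definable in $t$, so it has a limit. It is equi-Lipschitz in $d$, so the convergence is uniform on the unit sphere. The maximal error on the sphere is a definable function of $t$ tending to $0$, hence it is $O(t^\delta)$.

(b) By \eqref{model}, the function $w\mapsto\lambda\Delta_t(w)+2t^{-2}D(\ox+tw,\ox)-\|w\|^2$ is convex, nonnegative and zero at $0$. Moreover, $2t^{-2}D(\ox+tw,\ox+td)\to\|w-d\|_Q^2$ locally uniformly. Thus $\psi$ is proper, and it is lower semicontinuous by construction. By curve selection, for each $w\in\dom\psi$ there are points $w_t\to w$, defined for all small $t>0$, with $\Delta_t(w_t)\to d^2F(\ox)(w)$. It follows that $\psi-\|\cdot\|^2$ is convex. Finally, $(T(\ox+td)-\ox)/t$ minimizes $\lambda\Delta_t+2t^{-2}D(\ox+t\,\cdot\,,\ox+td)$. Comparing with $w_t$ and taking lower limits gives the last claim.
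\end{proof}

\begin{definition}
The critical point $\ox$ is \emph{conic} if $d^2F(\ox)$ is the sum of a quadratic form and the indicator function of a closed convex cone $K$.
\end{definition}

At a conic point we use the following notation, with orthogonality and adjoints referring to $\ip\cdot\cdot_Q$. We set $E=K-K$ and $L=K\cap(-K)$. We let $P$ and $\pi$ be the orthogonal projections onto $E$ and $E\cap L^\perp$, respectively, and
$$K^\circ=\{\eta\in E:\ip\eta y_Q\le0\ \ \forall y\in K\}.$$
The cones $K^\circ$ and $\pi K=K\cap L^\perp$ are closed, convex and pointed, and $K=\pi K+L$. There is a unique self-adjoint operator $B:E\to E$ with
$$\ip{By}y_Q=\lambda d^2F(\ox)(y)\qquad\forall y\in K.$$
By Lemma \ref{exp}(b), $I+B$ is positive definite, and the optimality condition for $T'(d)$ gives
\begin{equation}\label{dec}
Pd=(I+B)y+\eta,\qquad\text{where }y=T'(d)\in K\text{ and }\eta\in K^\circ.
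\end{equation}
If $K$ is a subspace, then $\eta=0$ and $T$ is differentiable at $\ox$. In general, $\eta$ may be viewed as the reaction of the boundary of $K$.

\begin{lemma}\label{poly}
Let $f_0=f+\ip{\nabla g(\ox)}\cdot$ and $C=\argmin f_0$, so that $\ox\in C$. Suppose that
\begin{equation}\label{sharp}
f_0(x)-\min f_0\ge c\dist(x,C)\quad\text{for $x$ near $\ox$.}
\end{equation}
Then $\ox$ is conic, with $K=\mathcal T_C(\ox)$ and $\ip{By}y_Q=\lambda\ip{\nabla^2g(\ox)y}y$ on $E$. If $f$ is polyhedral, then \eqref{sharp} holds and
$$K\text{ is a subspace}\iff\ox\in\ri C\iff0\in\ri\partial F(\ox).$$
\end{lemma}

\begin{proof}
The second order difference quotients of $F-f_0$ converge locally uniformly to $\ip{\nabla^2g(\ox)\,\cdot}\cdot$. By \eqref{sharp}, the second subderivative of $f_0$ is the indicator function of $\mathcal T_C(\ox)$. For polyhedral $f$, \eqref{sharp} is Hoffman's error bound. Moreover, $f_0(\ox+\cdot)-f_0(\ox)$ then agrees near $0$ with the support function of $\partial F(\ox)$, so $K$ is the normal cone to $\partial F(\ox)$ at $0$. The tangent and normal cones of a convex set are subspaces exactly at its relative interior points.
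\end{proof}

Since critical points need not be isolated, we also have to control the force along the critical set. Regular stratifications serve a similar purpose in \cite{BHS,DDJ}.

\begin{lemma}\label{tang}
Apply Lemma \ref{wf} to $\varphi=\Phi|_U$. Let $\Sigma\subseteq\crit F$ be a stratum, $\ox\in\Sigma$ and $\xi\in\mathcal T_\Sigma(\ox)$. Then
$$\ip\xi{r(x)}_Q=O(\|x-\ox\|^2)\quad\text{as }x\to\ox.$$
If $\ox$ is conic, then also $\xi\in L$ and $B\xi=0$.
\end{lemma}

\begin{proof}
Since $\nabla\Phi=0$ on $\Sigma$, we have $\xi\in V_{\ox}$. The vector $\nabla\Phi(x)=Q(x)r(x)$ is orthogonal to $V_x$ in the Euclidean sense and has norm $O(\|x-\ox\|)$. Therefore $\ip\xi{Q(x)r(x)}=O(\|x-\ox\|^2)$, and replacing $Q(x)$ by $Q$ produces an error of the same order.

Since $T$ is Lipschitz continuous and fixes $\Sigma$ pointwise, $T'(\pm\xi)=\pm\xi$. At a conic point, \eqref{dec} gives $\pm\xi\in K$ and $\mp B\xi\in K^\circ$. As $K^\circ$ is pointed, $B\xi=0$.
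\end{proof}

\section{Asymptotic analysis}

In this section $0<\gamma<2$ and
$$\bar\nu:=\frac{\gamma^2}{4-\gamma^2}.$$

\begin{definition}
A critical point is \emph{admissible} if it is conic, satisfies \eqref{L}, and
\begin{equation}\label{C}
\nu I-B\text{ is invertible and }(\nu I-B)(K)\cap K^\circ=\{0\}\qquad\forall\nu\in(0,\bar\nu].
\end{equation}
\end{definition}

To interpret \eqref{C}, suppose that $e^{-\sigma t}d$, with $d\ne0$ and $0<\sigma<\gamma$, solves $\ddot x+\gamma\dot x+x=T'(x)$. By \eqref{dec}, $y=T'(d)\neq0$ then satisfies $(\nu I-B)y\in K^\circ$ for some $\nu\in(0,\bar\nu]$. So \eqref{C} forbids a slow approach to $\ox$ along a ray.

We begin with a rough rate, obtained from the perturbed energy of Haraux and Jendoubi \cite{HJ}.

\begin{lemma}\label{rough}
If a trajectory converges to a critical point $\ox$ satisfying \eqref{L}, then $\|x(t)-\ox\|+\|\dot x(t)\|=O(e^{-\sigma t})$ for some $\sigma>0$.
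\end{lemma}

\begin{proof}
Write $r=r(x(t))$. From $\ddot x+\gamma\dot x=-r\to0$ we get $\dot x\to0$. For $\varepsilon>0$ let
$$\mathcal E=\Phi(x)-\Phi(\ox)+\tfrac12\|\dot x\|_Q^2+\varepsilon\ip r{\dot x}_Q.$$
Almost everywhere we have $\|\dot r\|\le c\|\dot x\|$ and
$$\dot{\mathcal E}=\ip{(Q(x)-Q)r}{\dot x}-\gamma\|\dot x\|_Q^2+\varepsilon\big(\ip{\dot r}{\dot x}_Q-\|r\|_Q^2-\gamma\ip r{\dot x}_Q\big).$$
Fixing $\varepsilon$ small, we obtain $\dot{\mathcal E}\le-c(\|\dot x\|^2+\|r\|^2)$ for large $t$. Since $\mathcal E\to0$, it is eventually nonnegative, and \eqref{PL} gives $\dot{\mathcal E}\le-c\mathcal E$. Thus $\int_t^\infty\|\dot x\|^2$ decays exponentially. By the Cauchy--Schwarz inequality on unit intervals, so does $\|x(t)-\ox\|$. The equation $\ddot x+\gamma\dot x=-r$ then gives the claim for $\dot x$.
\end{proof}

We write $\hat u(\sigma)=\int_0^\infty e^{\sigma t}u(t)\,dt$. The next lemma is the key step. It adapts to cones the proof of Landau's theorem on Laplace transforms of nonnegative functions \cite{Wid}, a tool familiar from oscillation theory \cite{GL}.

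\begin{lemma}\label{landau}
Assume \eqref{C}. Let $y:[0,+\infty)\to K$ and $\eta:[0,+\infty)\to K^\circ$ be continuous and exponentially decaying. Let $s'>0$, and let $\nu:(0,s')\to(0,\bar\nu]$ and $b:(0,s')\to E$ be real analytic. If
\begin{equation}\label{lap}
\hat\eta(\sigma)-(\nu(\sigma)I-B)\hat y(\sigma)=b(\sigma)\quad\text{for all small }\sigma>0,
\end{equation}
then
\begin{equation}\label{int}
\int_0^\infty e^{\sigma t}\big(\|\pi y(t)\|+\|\eta(t)\|\big)\,dt<+\infty\qquad\forall\sigma<s'.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_0>0$ be the supremum of those $\sigma$ for which the integral is finite, and suppose that $\sigma_0<s'$. The function $Y=(\nu I-B)^{-1}(\hat\eta-b)$ is analytic on $(0,\sigma_0)$. The identity $\pi Y=\widehat{\pi y}$ holds for small $\sigma$, hence on the whole interval.

Fix $\sigma\in[\sigma_0/2,\sigma_0)$, and let $Y_m,\eta_m,\nu_m,b_m$ be the Taylor coefficients of $Y,\hat\eta,\nu,b$ at $\sigma$. Then
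$$\pi Y_m=\int_0^\infty\frac{t^m}{m!}e^{\sigma t}\pi y(t)\,dt\in\pi K,\qquad\eta_m=\int_0^\infty\frac{t^m}{m!}e^{\sigma t}\eta(t)\,dt\in K^\circ.$$
In particular, $Y_m\in K$. Put $z_m=\|Y_m\|+\|\eta_m\|$. On a closed convex pointed cone the norm is dominated by a linear functional, so
\begin{equation}\label{mom}
\int_0^\infty\frac{t^m}{m!}e^{\sigma t}\big(\|\pi y(t)\|+\|\eta(t)\|\big)\,dt\le c_1z_m,
\end{equation}
with $c_1$ independent of $m$. By \eqref{C} and compactness, there is $c_2$, independent of $\sigma\in[\sigma_0/2,\sigma_0]$, such that
$$\|u\|+\|w\|\le c_2\|w-(\nu(\sigma)I-B)u\|\qquad\forall u\in K,\ w\in K^\circ.$$
Comparing coefficients in $\hat\eta-(\nu I-B)Y=b$, we therefore get
$$z_m\le c_2\|b_m\|+c_2\sum_{i=1}^m|\nu_i|z_{m-i}.$$
The functions $\nu$ and $b$ are analytic near the compact interval $[\sigma_0/2,\sigma_0]$. By Cauchy's estimates there is $\varepsilon>0$, independent of $\sigma$, with $c_2\sum_{i\ge1}|\nu_i|\varepsilon^i\le\frac12$ and $\sum_m\|b_m\|\varepsilon^m<+\infty$. All partial sums of $\sum_mz_m\varepsilon^m$ are then bounded by $2c_2\sum_m\|b_m\|\varepsilon^m$. By \eqref{mom}, the integral in \eqref{int} is finite at $\sigma+\varepsilon$. For $\sigma>\sigma_0-\varepsilon$ this is a contradiction.
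\end{proof}

\begin{lemma}\label{rates}
Suppose that a trajectory converges to an admissible point $\ox$. Then the following statements hold.
\begin{itemize}
\item[(a)] $\|x(t)-\ox\|+\|\dot x(t)\|=O(e^{-\sigma t})$ for every $\sigma<\gamma/2$.
\item[(b)] Let $a\in E$ be an eigenvector of $B$ with negative eigenvalue, or satisfy $(I+B)a\in L^\perp$. Then $\ip a{x(t)-\ox}_Q=O(e^{-\sigma t})$ for some $\sigma>\gamma/2$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\ox=0$. Let $s$ be the supremum of those $\sigma\le\gamma/2$ for which $x(t)=O(e^{-\sigma t})$. By Lemma \ref{rough}, $s>0$. With $\delta$ from Lemma \ref{exp}, put $s'=(1+\delta)s<\gamma$ and
$$y=T'(x),\qquad\eta=Px-(I+B)y,\qquad\chi=T(x)-T'(x).$$
Then $y\in K$ and $\eta\in K^\circ$ by \eqref{dec}, and $\chi(t)=O(e^{-\sigma t})$ for every $\sigma<s'$.

Let $p(\sigma)=\sigma^2-\gamma\sigma+1$. For small $\sigma>0$, integration by parts in \eqref{ds} gives
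\begin{equation}\label{tr}
p(\sigma)\hat x=\hat y+\hat\chi+v_0+(\gamma-\sigma)u_0.
\end{equation}
Applying $P$ and using $P\hat x=(I+B)\hat y+\hat\eta$, we obtain \eqref{lap} with
$$\nu=\frac{1-p}p,\qquad b=\frac1pP\big(\hat\chi+v_0+(\gamma-\sigma)u_0\big).$$
On $(0,\gamma)$ we have $0<1-\gamma^2/4\le p<1$. Hence $\nu$ and $b$ are analytic on $(0,s')$, and $0<\nu\le\bar\nu$. Lemma \ref{landau} yields \eqref{int}.

Now we rewrite \eqref{ds} as
\begin{equation}\label{lin}
\ddot x+\gamma\dot x+Mx=\chi-(I+B)^{-1}\eta,\qquad M=I-(I+B)^{-1}P.
\end{equation}
The right-hand side is absolutely integrable against $e^{\sigma t}$ for all $\sigma<s'$. The operator $M$ is self-adjoint. It is the identity on $E^\perp$ and equals $B(I+B)^{-1}$ on $E$. By \eqref{C}, the eigenvalues of $B$ lie in $(-1,0]\cup(\bar\nu,+\infty)$. So each eigenvalue of $M$ is either nonpositive or greater than $\gamma^2/4$.

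In an eigenbasis of $M$, Lemma \ref{scalar} gives $\|x\|+\|\dot x\|=O(e^{-\sigma t})$ for all $\sigma<\min(s',\gamma/2)$. Therefore $s\ge\min((1+\delta)s,\gamma/2)$, which forces $s=\gamma/2$ and $s'>\gamma/2$. This proves (a).

Let $u=\ip ax_Q$. In the first case of (b), $a$ is an eigenvector of $M$ with negative eigenvalue, and Lemma \ref{scalar} applies with any $\sigma\in(\gamma/2,s')$. In the second case,
$$u=\ip{(I+B)a}{\pi y}_Q+\ip a\eta_Q.$$
From (a) and \eqref{int} we deduce, for all positive $\sigma_1<\gamma/2$ and $\sigma_2<s'$,
$$u(t)^2=-2\int_t^\infty u\dot u=O\big(e^{-(\sigma_1+\sigma_2)t}\big).$$
Since we can choose $\sigma_1+\sigma_2>\gamma$, this proves (b).
\end{proof}

We can now prove the central result.

\begin{theorem}\label{main}
Let $0<\gamma<2$. The set of admissible critical points at which $K$ is not a linear subspace, or $B$ has a negative eigenvalue, is avoided.
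\end{theorem}

\begin{proof}
It suffices to treat the part $Z$ of this set lying in an open ball $U$. It is described by a first order formula in the data, so it is definable.

\emph{Step 1: adapted coordinates.} At each $\ox\in Z$ there is a vector $a(\ox)\ne0$ as in Lemma \ref{rates}(b), because $E\cap L^\perp\ne\{0\}$ when $K$ is not a subspace. We choose $a(\cdot)$ definable and partition $Z$ into cells on which it is $C^1$. Then we apply Lemma \ref{wf} to $\Phi|_U$ and these cells.

Let $\Sigma\subseteq Z$ be a stratum of dimension $j$. By Lemma \ref{tang}, $\mathcal T_\Sigma(\ox)\subseteq L\cap\ker B$. In both cases of Lemma \ref{rates}(b), $a(\ox)$ is therefore $Q$-orthogonal to $\mathcal T_\Sigma(\ox)$. Hence $\Sigma$ is a countable union of sets $\Sigma_0$ of the following kind. The set $\Sigma_0$ is parametrized in a $C^1$ way by $[0,1]^j$, and it carries a $C^1$ basis $a_1,\dots,a_n$ of $\R^n$ such that $a_1,\dots,a_j$ are tangent to $\Sigma$ and $a_{j+1}=a$. It suffices to show that each $\Sigma_0$ is avoided.

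For a trajectory converging to $\ox\in\Sigma_0$, put
$$w_i(t)=\ip{Q(\ox)a_i(\ox)}{x(t)-\ox},\qquad i=1,\dots,n.$$
For $i\le j$, Lemma \ref{tang} gives $\ddot w_i+\gamma\dot w_i=O(\|x-\ox\|^2)$. By Lemmas \ref{rates}(a) and \ref{scalar},
\begin{equation}\label{fast}
|w_i(t)|+|\dot w_i(t)|=O(e^{-2\sigma t})\qquad\forall\sigma<\gamma/2,\ i\le j.
\end{equation}

\emph{Step 2: a countable decomposition.} For an integer $m\ge2$ let
$$\sigma_m=\frac{n\gamma}{2n+1/m}<\frac\gamma2,\qquad\varrho=\varrho(t)=e^{-\sigma_mt}.$$
For $l\in\mathbb N$, let $N_{m,l}$ be the set of initial data whose trajectory converges to a point of $\Sigma_0$ and satisfies, for all $t\ge0$,
\begin{equation}\label{box}
|w_i|+|\dot w_i|\le l\varrho^2\ \ (i\le j),\qquad|w_i|+|\dot w_i|\le l\varrho\ \ (i>j),\qquad|w_{j+1}|\le l\varrho^{1+2/m}.
\end{equation}
Since $\sigma_m(1+2/m)\to\gamma/2$, Lemma \ref{rates} and \eqref{fast} show that every trajectory converging to a point of $\Sigma_0$ starts in some $N_{m,l}$.

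\emph{Step 3: the volume estimate.} Fix $m$ and $l$. For given $t$, take a grid of mesh at most $\varrho^2$ in $[0,1]^j$, with $O(\varrho^{-2j})$ points. Replacing $\ox$ by the image of the nearest grid point changes each $w_i$ and $\dot w_i$ by $O(\varrho^2)$. So \eqref{box} remains true with a larger constant, independent of $t$ and of the trajectory. The determinants of the coordinate changes are bounded away from zero on $\Sigma_0$. Consequently,
$$\vol\Psi_t(N_{m,l})\le c\,\varrho^{-2j}\cdot\varrho^{4j}\cdot\varrho^{2(n-j)+2/m}=c\,\varrho^{2n+2/m}.$$
Since $e^{n\gamma t}=\varrho^{-2n-1/m}$, Lemma \ref{liou} gives $\vol N_{m,l}\le c\varrho^{1/m}$. Letting $t\to+\infty$ shows that $N_{m,l}$ is a null set.
\end{proof}

\section{Nondegeneracy of the limit}

Our first application needs no convexity of $g$ and no structural assumption on $f$ beyond the standing ones.

\begin{theorem}\label{thA}
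Let $0<\gamma<2$. For almost all $(u_0,v_0)$ the following holds. If the trajectory of \eqref{ds} converges to a point $\ox$ at which $F$ has a \L{}ojasiewicz exponent $\theta<1/2$, then $\mathcal T_{\crit F}(\ox)$ is a linear subspace. If in addition $F$ is convex, then $\ox\in\ri(\argmin F)$.
\end{theorem}

\begin{proof}
Let $\ox$ be any critical point with exponent $\theta<1/2$. By Theorem \ref{main}, it suffices to prove that $\ox$ is admissible and that $K=\mathcal T_{\crit F}(\ox)$.

By \eqref{fbe}, for $x$ near $\ox$,
\begin{equation}\label{small}
|F(T(x))-F(\ox)|\le c\|r(x)\|^{1/\theta}.
\end{equation}
As $1/\theta>2$, the term $D(T(x),x)$ dominates in \eqref{fbe}. So there are $c_1,c_2>0$ such that, near $\ox$,
\begin{equation}\label{two}
c_1\|r(x)\|^2\le\Phi(x)-\Phi(\ox)\le c_2\|r(x)\|^2.
\end{equation}
Since $\lambda F\ge\Phi$, the point $\ox$ is a local minimizer of $F$, and $d^2F(\ox)\ge0$. Taking $x=\ox+td$ in \eqref{small} shows that $d^2F(\ox)$ vanishes on the range of $T'$. By Lemma \ref{exp}(b) this range is $\dom\partial\psi$, which is dense in $\dom\psi$. Lower semicontinuity now gives $d^2F(\ox)=\iota_K$ for a closed convex cone $K$. Hence $B=0$, and \eqref{C} reduces to the true statement $K\cap K^\circ=\{0\}$. Thus $\ox$ is admissible, and $T'$ is the $Q$-projection onto $K$.

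Every vector tangent to $\crit F$ at $\ox$ is fixed by $T'$, so it lies in $K$. For the converse, consider the gradient flow $\dot z=-\nabla\Phi(z)$ started at a noncritical point $x$ near $\ox$. By \eqref{two},
$$\frac d{dt}\sqrt{\Phi(z)-\Phi(\ox)}\le-c\|\dot z\|$$
as long as $z$ stays near $\ox$. The flow line therefore stays there, has length at most $c\|r(x)\|$, and converges to a critical point. This gives $\dist(x,\crit F)\le c\|r(x)\|$. For $w\in K$ we have $r(\ox+tw)=o(t)$, and so $w\in\mathcal T_{\crit F}(\ox)$.
\end{proof}

\begin{remark}
By uniqueness for \eqref{ds}, a nonconstant trajectory never comes to rest in finite time. Theorem \ref{thA} provides a substitute for linear programs. Let $f$ be polyhedral, $g$ affine, $S=\argmin F$ nonempty and bounded, and $\gamma<2$. Then $(\rho)$ holds with $\beta=0$, and every $\theta$ is a \L{}ojasiewicz exponent. So almost every trajectory converges to some $\ox\in\ri S$. Near such a point, $T$ is the orthogonal projection onto the affine hull of $S$, by \eqref{sharp}. The derivative of $x+\dot x/\gamma$ is then orthogonal to this hull, and
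$$T\big(x(t)+\dot x(t)/\gamma\big)=\ox\quad\text{for all large }t.$$
\end{remark}

We turn to problems with exponent $1/2$. Let
\begin{equation}\label{LT}
g(x)=\ell(Ax)+\ip qx,
\end{equation}
where $A$ is a matrix and $\ell$ is a $C^3$ function with positive definite Hessian. Assume that $S=\argmin F$ is nonempty and bounded. By strict convexity of $\ell$, $Ax$ has a constant value $\bar z$ on $S$. Hence $\nabla g$, $\nabla^2g$ and $Q$ are constant on $S$, and the function $f_0$ and the set $C$ of Lemma \ref{poly} do not depend on $\ox\in S$. If \eqref{sharp} holds on $S$, the same is true of $E$, which is the subspace parallel to $C$, and of the positive semidefinite operator $B$. We denote by $\mu$ the smallest positive eigenvalue of $B$, with $\mu=+\infty$ if $B=0$.

\begin{theorem}\label{thB}
In the setting \eqref{LT}, suppose that \eqref{sharp} holds at all points of $S$ and that some solution $x^*$ lies in $\ri C$. Excluding the trivial case $S\subseteq\ri C$, put
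$$R_0=\min_{x\in C\setminus\ri C}\|x-x^*\|_Q,\qquad R_1=\max_{x\in S}\|x-x^*\|_Q.$$
If $0<\gamma<2$ and
\begin{equation}\label{thr}
\bar\nu=\frac{\gamma^2}{4-\gamma^2}<\mu\,\frac{R_0^2}{R_1^2},
\end{equation}
then $S\setminus\ri C=S\setminus\ri S$ is avoided. In particular, if $f$ is polyhedral, one solution satisfies \eqref{sc} and \eqref{thr} holds, then the set of solutions violating \eqref{sc} is avoided.
\end{theorem}

\begin{proof}
We have
$$F(x)-\min F=\big(f_0(x)-\min f_0\big)+\big(\ell(Ax)-\ell(\bar z)-\ip{\nabla\ell(\bar z)}{Ax-\bar z}\big).$$
Thus $S$ is the intersection of $C$ with the affine set $\{x:Ax=\bar z\}$, which meets $\ri C$. This implies $\ri S=S\cap\ri C$. It also implies $\dist(x,S)\le c(\dist(x,C)+\|Ax-\bar z\|)$ on bounded sets \cite{BBL}. Hence $F-\min F\ge c\dist(\cdot,S)^2$ near $S$. Together with the convexity inequality $F(x)-\min F\le\dist(0,\partial F(x))\dist(x,S)$, this gives \eqref{L} on $S$.

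Let $\ox\in S\setminus\ri C$. Then $K=\mathcal T_C(\ox)$ is not a subspace, and it remains to verify \eqref{C}. This is clear if $B=0$. Otherwise let $0<\nu\le\bar\nu$. Since $R_0\le R_1$, we have $\nu<\mu$, so $\nu I-B$ is invertible.

Suppose that $y\in K$ and $\eta=(\nu I-B)y\in K^\circ$. Let $\eta_0$ be the $Q$-orthogonal projection of $\eta$ onto $\ker B$. The cone $K$ contains the $Q$-ball in $E$ with radius $R_0$ and center $x^*-\ox\in\ker B$. Therefore
$$R_0\|\eta\|_Q\le-\ip{x^*-\ox}\eta_Q\le R_1\|\eta_0\|_Q.$$
Using $y=(\nu I-B)^{-1}\eta$, we obtain
$$0\ge\ip y\eta_Q\ge\frac{\|\eta_0\|_Q^2}\nu-\frac{\|\eta\|_Q^2-\|\eta_0\|_Q^2}{\mu-\nu}\ge\frac{\mu R_0^2/R_1^2-\nu}{\nu(\mu-\nu)}\|\eta\|_Q^2.$$
By \eqref{thr}, $\eta=0$. The conclusions follow from Theorem \ref{main} and Lemma \ref{poly}.
\end{proof}

\begin{remark}
For the LASSO, $f=\|\cdot\|_1$ and $g=\frac12\|A\cdot-z\|^2$, condition \eqref{sc} says that $\ox_i\ne0$ whenever $|\nabla g(\ox)_i|=1$. Under the hypotheses of Theorem \ref{thB}, weak damping thus selects a solution of \emph{maximal} support. The theorem also covers the indicator function of the positive semidefinite cone, with $g=\frac12\|A\cdot-z\|^2$. If the system $AX=z$, $X\succeq0$ has a bounded solution set containing a positive definite matrix, then under \eqref{thr} the singular solutions are avoided. Finally, $\mu\ge c\lambda$ and $Q\to I$ as $\lambda\to0$. By Remark \ref{rem-rho}, \eqref{thr} and $(\rho)$ hold together when $\lambda\beta=\gamma/25$ and $\gamma$ is small.
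\end{remark}

\begin{theorem}\label{thC}
Let $f$ be polyhedral, $g$ a concave quadratic function and $0<\gamma<2$. For almost all $(u_0,v_0)$, if the trajectory of \eqref{ds} converges, then its limit is a local minimizer of $F$ satisfying \eqref{sc}.
\end{theorem}

\begin{proof}
The sum of a polyhedral and a quadratic function satisfies \eqref{L} at each critical point \cite[Section 5]{LP}. By Lemma \ref{poly}, each critical point is conic, with $B$ negative semidefinite. For $\nu>0$ and $y\ne0$ we have $\ip{(\nu I-B)y}y_Q>0$, which gives \eqref{C}.

By Theorem \ref{main}, outside a null set of initial data the limit has $K=E$ and $B=0$. The first equality is \eqref{sc}. The second gives $K\subseteq\ker\nabla^2g$. From \eqref{sharp} and $C\subseteq\ox+K$ we then get, for small $w$,
\[F(\ox+w)-F(\ox)\ge c\dist(w,K)-\tfrac\beta2\dist(w,K)^2\ge0.\qedhere\]
\end{proof}

\begin{remark}
Theorem \ref{main} also covers the example of \cite{NLR}, in which $f=\iota_K$ with $K=\{x\in\R^2:x_1+x_2\le0\}$, $g(x)=-x_1x_2e^{-\|x\|^2}+\frac12x_2^2$, and the saddle point is $\ox=0$. Put $k=\nu/(\lambda(1+\nu))$. Then $\nu I-B=\lambda(1+\nu)Q^{-1}(kI-\nabla^2g(0))$ and $K^\circ=\R_+Q^{-1}(1,1)$. For $0\le k<3/2$,
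$$(kI-\nabla^2g(0))^{-1}(1,1)=\frac{(k-2,k-1)}{k^2-k-1}\notin K.$$
The case $k=0$ shows that $T'$ has no nonzero fixed point. Hence $\|y\|\le c\|r(y)\|\le c\lambda\dist(0,\partial F(y))$ near $0$, and \eqref{L} holds. The other values of $k$ give \eqref{C}. So this saddle point is avoided whenever $\gamma^2<\min(4,6\lambda)$.
\end{remark}

\section{Optimality of the conditions}\label{sec-opt}

We first show that the bound $\gamma<2$ cannot be relaxed.

\begin{proposition}\label{over}
Let $\gamma\ge2$, and let $\ox$ be a critical point such that $\partial f(\ox)$ has nonempty interior. Then the trajectories starting in some nonempty open subset of $\R^{2n}$ converge to $\ox$.
\end{proposition}

\begin{proof}
One has $T(x)=\ox$ if and only if $\nabla h(x)-\nabla h(\ox)$ belongs to the convex set $\lambda\partial F(\ox)$, which contains $0$. Choose an open ball $V$ such that $Q\overline V$ lies in the interior of this set. As $s\downarrow0$, $s^{-1}(\nabla h(\ox+sw)-\nabla h(\ox))\to Qw$ uniformly on $V$. So $T=\ox$ on $\ox+W$, where $W=(0,s_0)V$ and $s_0$ is small. The set $W$ is open and convex, and $(0,1]W\subseteq W$.

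Choose $\omega>0$ with $\omega+1/\omega=\gamma$. If $\ddot u+\gamma\dot u+u=0$ and $z=u+\omega\dot u$, then $\dot z=-\omega z$ and $\omega\dot u=z-u$. Suppose that $u(0),z(0)\in W$. Then $z(t)\in W$ for all $t\ge0$. Also $u(t)\in W$, because it is a weighted average of $u(0)$ and of values of $z$. Hence $\ox+u$ solves \eqref{ds} and converges to $\ox$.
\end{proof}

For instance, let $f=\iota_{[0,1]^n}$ and $\ox=0$. The choices $g=0$ and $g=-\frac12\|\cdot\|^2$ show that Theorems \ref{thA} and \ref{thC} fail for every $\gamma\ge2$. The next example shows that the constant in \eqref{thr} is optimal.

\begin{example}
Let $\mu>0$ and $\vartheta\in(0,\pi/2)$. On $\R^2$ take $g(x)=\frac\beta2x_2^2$ with $\lambda\beta=\mu/(1+\mu)$, and rescale $x_2$ so that the coordinates are $Q$-orthonormal. Then $B=\operatorname{diag}(0,\mu)$. Let $f=\iota_C$, where $C$ is the strip bounded by the lines through $(0,0)$ and $(2,0)$ with direction $w=-(\cos\vartheta,\sin\vartheta)$. Then $S=[0,2]\times\{0\}$. For $x^*=(1,0)$ the right-hand side of \eqref{thr} is $\nu_0=\mu\sin^2\vartheta$.

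Near the origin, $T(x)$ equals $y=\ip wx_Q\,w/(1+\nu_0)$ whenever $x-(I+B)y$, which is orthogonal to $w$, has negative first coordinate. For $x=w$ this coordinate is $-\nu_0\cos\vartheta/(1+\nu_0)<0$. So, for small $x$ in a conic neighborhood of $w$, the system is linear, with stiffness $\nu_0/(1+\nu_0)$ along $w$ and $1$ across it.

Let $\gamma<2$ and $\bar\nu>\nu_0$. The first mode has a real characteristic root $z\in(-\gamma/2,0)$, and the other three roots have real part at most $-\gamma/2$. For small $\varepsilon>0$, all solutions starting close to the initial data of $\varepsilon e^{zt}w$ therefore stay in this neighborhood and converge to $0\notin\ri S$.
\end{example}

Finally, Theorem \ref{thA} fails for $\theta=1/2$, even for a convex problem and arbitrarily small damping.

\begin{example}
For $x=(w,\zeta)\in\R^2\times\R$ put
$$\Pi(x)=\|w\|^4+\min(\zeta,0)^4,\qquad V(x)=\tfrac18\sqrt{\Pi(x)}.$$
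The function $V$ is convex and $C^1$. Where $\Pi>0$ it satisfies $\nabla^2V\preceq\nabla^2\Pi/(16\sqrt\Pi)\preceq\frac34I$, so $\nabla V$ is nonexpansive. By Moreau's theorem \cite{Mor}, $V$ is the Moreau envelope of the convex semi-algebraic function $f=(V^*-\frac12\|\cdot\|^2)^*$. Take $g=0$ and $\lambda=1$. The solution set is the ray $S=\{0\}\times[0,+\infty)$, and $f\ge V\ge c\dist(\cdot,S)^2$. Thus $F$ has exponent $1/2$ on $S$.

The system reads $\ddot x+\gamma\dot x+\nabla V(x)=0$. Let $0<\gamma\le4/5$. By homogeneity, $z=e^{\gamma t/2}x$ solves
$$\ddot z=-\nabla U(z),\qquad U=V-\tfrac{\gamma^2}8\|\cdot\|^2.$$
Write now $z=(w,\zeta)$. The energy $\mathcal H=\frac12\|\dot z\|^2+U(z)$ and the angular momentum $J=w_1\dot w_2-w_2\dot w_1$ are conserved. On the plane $\zeta=0$ we have $U=\frac12\omega^2\|w\|^2$ with $\omega=\frac12\sqrt{1-\gamma^2}$, and hence $\mathcal H\ge\omega|J|$. Therefore the open set
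$$\{(z,\dot z):\ \zeta<0,\ \mathcal H<\omega|J|\}$$
is invariant. It contains $z=(1,0,-\varepsilon)$, $\dot z=(0,\omega,0)$ for small $\varepsilon>0$, because there $\mathcal H-\omega|J|=-\gamma^2\varepsilon^2/8+O(\varepsilon^4)$. For $\zeta<0$ we have $U(z)\ge\frac18(2^{-1/2}-\gamma^2)\|z\|^2$, so all orbits in this set are bounded. The corresponding trajectories $x=e^{-\gamma t/2}z$ converge to the endpoint of $S$.
\end{example}

\section{The inertial algorithm}

For the scheme \eqref{alg}, null sets refer to the initial data $(x_0,x_{-1})\in\R^{2n}$.

\begin{theorem}\label{thD}
Let $0<\alpha<1$, $(1-\sqrt\alpha)^2<\tau\le1$ and $\tau<2(1-\alpha)$. Put $\kappa=(1-\sqrt\alpha)^2/\tau$. Then Theorems \ref{main}, \ref{thA}, \ref{thB} and \ref{thC} hold for the sequences generated by \eqref{alg}, with $\bar\nu=\kappa/(1-\kappa)$ and with the hypothesis on $\gamma$ omitted.
\end{theorem}

\begin{proof}
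Only Theorem \ref{main} involves the dynamics. In its proof we replace integrals by sums over $k\ge0$, the velocity by $d_k=x_k-x_{k-1}$, and $\gamma$ in the decay rates by $\gamma'=-\ln\alpha$. Lemma \ref{landau} holds for sums with the same proof. Four points have to be checked.

\emph{Lemma \ref{liou}.} By Fubini's theorem, the homeomorphism $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ multiplies volumes by $\alpha^n=e^{-n\gamma'}$.

\emph{Lemma \ref{scalar}.} The scalar equation becomes $u_{k+1}-(1+\alpha-\tau\omega)u_k+\alpha u_{k-1}=\phi_k$. For $\omega\le0$ its characteristic roots satisfy $z_1\ge1$ and $0<z_2\le e^{-\gamma'}$. For $\kappa<\omega\le1$ they are nonreal, of modulus $e^{-\gamma'/2}$. The sequence $w_k=u_k-z_2u_{k-1}$ solves $w_{k+1}=z_1w_k+\phi_k$, and likewise with the roots exchanged. We conclude as before, summing from $+\infty$ or from $0$. These two ranges of $\omega$ contain all eigenvalues of the operator $M$ in \eqref{lin}.

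\emph{Lemma \ref{rough}.} We have $\Phi(x_{k+1})-\Phi(x_k)\le D(T(x_k),x_{k+1})-D(T(x_k),x_k)$ and $\tau r(x_k)=\alpha d_k-d_{k+1}$. If $x_k\to\ox$, Taylor's formula for $D(T(x_k),\cdot)$ gives
$$\tau\big(\Phi(x_{k+1})-\Phi(x_k)\big)\le\Big(\frac\alpha2+o(1)\Big)\|d_k\|_Q^2-\Big(1-\frac{\alpha+\tau}2-o(1)\Big)\|d_{k+1}\|_Q^2.$$
Choose $c_0$ with $\alpha/2<c_0<1-(\alpha+\tau)/2$, and let $\mathcal E_k=\tau(\Phi(x_k)-\Phi(\ox))+c_0\|d_k\|_Q^2$. For large $k$, the last inequality and \eqref{PL} give
$$\mathcal E_k-\mathcal E_{k+1}\ge c\big(\|d_k\|^2+\|d_{k+1}\|^2\big)\ge c'\mathcal E_k$$
with $c,c'>0$. As $\mathcal E_k\to0$, the sequences $\mathcal E_k$, $d_k$ and $x_k-\ox$ decay geometrically.

\emph{Identity \eqref{tr}.} With $\ox=0$, it becomes
$$p(\sigma)\hat x=\hat y+\hat\chi+\frac{e^{-\sigma}x_0-\alpha x_{-1}}\tau,\qquad p(\sigma)=1-\frac{(1-e^{-\sigma})(1-\alpha e^\sigma)}\tau.$$
On $(0,\gamma')$ we have $0<1-\kappa\le p<1$, so again $0<(1-p)/p\le\bar\nu$.

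Lemma \ref{rates} follows as before. In the second case of its part (b), the summed form of \eqref{int} gives the pointwise bound directly. The three steps in the proof of Theorem \ref{main} are unchanged.
\end{proof}

\begin{remark}
The discretization given in \cite{BCL} satisfies the hypotheses of Theorem \ref{thD} for $1/2<\gamma<3$. So does $x_{k+1}=T(x_k)+\alpha(x_k-x_{k-1})$ for every $\alpha\in(0,1/2)$. An arbitrarily small inertial term placed outside the proximal step thus yields the conclusions of Theorems \ref{thA} and \ref{thC}. Both fail for $\alpha=0$, since in the examples following Proposition \ref{over} the operator $T$ maps an open set to $\ox$.
\end{remark}

\end{document}
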